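\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\kmh}{$k$-\textsc{MinHash}}
\newcommand{\buff}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Geom}{\mathrm{Geom}}
\newcommand{\lst}{\textsc{list}}

\title{Maintaining $k$-MinHash Signatures of Large Dynamic Sets\\ in Constant Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to maintain the \kmh\ signatures of subsets of a universe of size $N$ under arbitrary insertions and deletions, when a set can be read again through a recovery query. Clementi, Gual\`a, Pep\`e Sciarria and Straziota [WSDM'25] obtained $O(k\log N)$ memory words per set, $O(k)$ query time, and $O(k\log N)$ amortized update time with high probability.

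For $k\ge\log N$, we keep their memory and query bounds and reduce the amortized update time on a set of size $n$ to $O(1+\min\{k,(k\log N)/n\})$. This is \emph{constant} once $n\ge k\log N$. The bound uses hash tables of $O(kN^\varepsilon)$ words, shared by all sets. With only $O(k\log N)$ shared words it grows by a factor $\log N$, and so never exceeds the earlier bound. The returned signature is always the one that would be computed from scratch, and its collisions on any pair of sets are distributed as under $k$ independent random permutations, up to an error $1/\mathrm{poly}(N)$.

The same data structure can work in $O(k)$ words per set, with amortized update time $O(k^\varepsilon+\log N)$ on large sets. Finally, if recovery streams can be read gradually, we obtain the constant update time in the worst case.
\end{abstract}

\section{Introduction}

The Jaccard similarity of two subsets $A,B$ of a universe $U=[N]$ is $J(A,B)=|A\cap B|/|A\cup B|$. The standard sketch for it is the \kmh\ signature \cite{Bro97,BCFM00}, which records the minimum of a set under each of $k$ hash functions. The fraction of coordinates on which two signatures agree answers \emph{Similarity Estimation} (SE) queries. Grouping the coordinates into bands answers \emph{All Candidate Pairs} (ACP) queries, which ask for the pairs in a collection that are likely to be similar \cite{LRU20}.

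Deletions make the signature hard to maintain, since it does not say what should replace a deleted minimum. Clementi, Gual\`a, Pep\`e Sciarria and Straziota \cite{CGPS25} address this in the \emph{Data Stream with Recovery} model. The algorithm receives insertions and deletions for a collection of sets and keeps a small sketch of each. At any time it may issue a \emph{recovery query}, which streams the current elements of a set, and it pays for reading them. The updates need not be \emph{legal}: they may insert a present element or delete an absent one.

The main theorem of \cite{CGPS25} gives $O(k\log N)$ words per set, $O(k\log N)$ amortized update time with high probability, and $O(k)$ time to output a signature. Their data structure evaluates all $k$ hash functions at every update. Since additive error $\eta$ requires $k$ of order $1/\eta^2$, accurate signatures are slow to maintain. Yet an update to a set of size $n$ changes only about $k/n$ coordinates on average. We show that the factor $k$ in the update time can be removed for large sets.

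\subsection{Our Contribution}

We present the \emph{filtered} \kmh. For $\log N\le k\le N$, its basic setting has the following guarantees on arbitrary streams (Theorem~\ref{thm:main}):
\begin{itemize}
\item it uses $O(k\log N)$ words per set;
\item an update to a set of size $n$ takes $O(1+\min\{k,(k\log N)/n\})$ amortized time with high probability, recovery queries included;
\item it returns the exact signature of a set in $O(k)$ worst-case time.
\end{itemize}
No random oracle is assumed. The stated time uses tabulation hashing, whose $O(kN^\varepsilon)$ words are shared by the whole collection. If the hash functions must fit in $O(k\log N)$ words, as in \cite{CGPS25}, the update time is multiplied by $\log N$. It is then $O(k\log N)$ on all sets and $O(\log N)$ on sets of size at least $k\log N$.

Other settings improve memory and time together. With $O(k\log k)$ words, the expected amortized update time is $O(1)$ for $n\ge k\log k$. With $O(k)$ words, the size of the signature itself, the amortized update time is $O(k^\varepsilon+\log N)$ with high probability for $n\ge k\log N$.

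We also remove the amortization, provided that a recovery stream can be read a few elements at a time (Theorem~\ref{thm:worst}). In that setting updates can take $O(1)$ worst-case time on sets of \emph{every} size, if queries on small sets are allowed $O(k\log N)$ time (Corollary~\ref{cor:all}). For small sets we do not obtain constant update time and $O(k)$ query time simultaneously.

\paragraph{Paper's Organization.}
Section~\ref{sec:prelim} fixes the model and the tools, and Section~\ref{sec:comparison} discusses earlier work. Section~\ref{sec:main} defines and analyzes the data structure. Section~\ref{sec:worst} proves the worst-case bounds, and Section~\ref{sec:future} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We use a word RAM with words of $\Theta(\log N)$ bits. Logarithms are binary, $N$ is large, and $\log N\le k\le N$. We fix an integer constant $c\ge1$ and a constant $\varepsilon\in(0,1)$; hidden constants may depend on both. \emph{With high probability} (w.h.p.) means with probability at least $1-N^{-c}$. The \emph{distance} between two distributions is their total variation distance, and $\|X\|_q=(\E|X|^q)^{1/q}$.

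Sets start empty, and the stream is fixed independently of the hash functions. Its length is unrestricted. A recovery query lists each element of the set once, in any order, in constant time per element. The hash functions are sampled once, before the stream starts, and this preprocessing is not charged to the updates.

Pairs $(h(x),x)$ are ordered lexicographically. The \emph{signature} of a nonempty set $A$ under $h_1,\dots,h_k$ has $i$-th entry $\min_{x\in A}(h_i(x),x)$, and the element attaining it is the $i$-th \emph{minimizer}. The signatures of $A$ and $B$ agree in coordinate $i$ exactly when the $i$-th minimizer of $A\cup B$ lies in $A\cap B$.

We use the following known results.

\begin{theorem}[\cite{WC81,Sie04,Tho13}]\label{thm:hash}
Let $d=O(\log N)$. There are $d$-wise independent hash functions on $O(\log N)$-bit keys, with values uniform in a range whose size is an arbitrarily large polynomial in $N$, of the following two kinds.
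\begin{enumerate}[label=(\alph*)]
\item \emph{Polynomials} over a prime field use $O(\log N)$ words and $O(\log N)$ evaluation time.
\item \emph{Double tabulation} uses $O(N^\varepsilon)$ words and $O(1)$ evaluation time. Its independence holds conditionally on an event of probability at least $1-N^{-a}$, for any chosen constant $a$ \cite[Theorem 1 and Lemma 2]{Tho13}.
\end{enumerate}
\end{theorem}

We write $T_h$ for the evaluation time, so $T_h=O(\log N)$ in case (a) and $T_h=O(1)$ in case (b).

\begin{theorem}[\cite{PT14}]\label{thm:fusion}
A set of at most $\log^{O(1)}N$ keys of $O(\log N)$ bits can be stored in linear space so that insertion, deletion, search, minimum and maximum take $O(1)$ worst-case time.
\end{theorem}

The last tool is a form of the tail bound of Schmidt, Siegel and Srinivasan \cite{SSS95}.

\begin{lemma}\label{lem:tail}
Let $X$ be a sum of $q$-wise independent variables in $[0,1]$, and let $\mu>0$ satisfy $\E X\le\mu$. Then $\|X\|_q\le\mu+q$ and $\Pr[X\ge2\mu+q]\le2^{-q}$.
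\end{lemma}

\begin{proof}
Sum the products of the variables over all ordered $q$-tuples of distinct indices. This sum is at least $\max\{0,X-q\}^q$ and has expectation at most $\mu^q$. Apply the triangle inequality and Markov's inequality.
\end{proof}

\section{Comparison with Previous Solutions}\label{sec:comparison}

The closest work is the $\ell$-buffered \kmh\ of \cite{CGPS25}. To our knowledge its update bound is the best published one in this model, and it is the one used in recent work on dynamic quasi-cliques \cite{CLZ26}. In terms of $T_h$, the analysis in \cite{CGPS25} gives $O(k\log\log N+kT_h)$ amortized time. Faster hash functions alone therefore leave the factor $k$ in place. Table~\ref{tab:comparison} compares the bounds at equal shared memory.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Sketch & Words per set & Shared words & Update time & Type of bound\\
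\midrule
\cite{CGPS25} & $O(k\log N)$ & $O(k\log N)$ & $O(k\log N)$ & amortized, high prob.\\
Theorem~\ref{thm:main} & $O(k\log N)$ & $O(k\log N)$ & $O(\log N)$ & amortized, high prob.\\
\midrule
\cite{CGPS25} with tabulation & $O(k\log N)$ & $O(kN^\varepsilon)$ & $O(k\log\log N)$ & amortized, high prob.\\
Theorem~\ref{thm:main} & $O(k\log N)$ & $O(kN^\varepsilon)$ & $O(1)$ & amortized, high prob.\\
Theorem~\ref{thm:main} & $O(k\log k)$ & $O(kN^\varepsilon)$ & $O(1)$ & amortized, expected\\
Theorem~\ref{thm:main} & $O(k)$ & $O(kN^\varepsilon)$ & $O(k^\varepsilon+\log N)$ & amortized, high prob.\\
Theorem~\ref{thm:worst} & $O(k\log N)$ & $O(kN^\varepsilon)$ & $O(1)$ & worst case\\
\bottomrule
\end{tabular}
\caption{Bounds for sets of at least $k\log N$ elements. Queries take $O(k)$ time in all rows. The last row reads recovery streams gradually, and its query time holds w.h.p.}
\label{tab:comparison}
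\end{table}

The hash functions of the two solutions differ. Those of \cite{CGPS25} are mutually independent, and each is min-wise independent up to a constant relative error. Ours are dependent, but their $k$ minimizers on any set are jointly within distance $N^{-c}$ of independent uniform samples (Corollary~\ref{cor:quality}).

The sketches of \cite{BSS20,JWTG19} have constant update time without recovery queries. They require legal streams and do not return the \kmh\ signature of the set. The first has weaker locality-sensitivity guarantees, and the second supports only SE queries.

Several of our ingredients come from earlier work. Buffers with moving thresholds are taken from \cite{CGPS25}; a similar device was used for top-$k$ views in \cite{YYYXC03}. Generating the hash values of an element in increasing order and stopping early is the idea behind Ertl's algorithms \cite{Ert18,Ert19} and Christiani's DartMinHash \cite{Chr20}, from which we borrow the word \emph{dart}. These are analyzed with ideal randomness and do not handle deletions. Bachrach and Porat \cite{BP10} and Dahlgaard, Knudsen and Thorup \cite{DKT17} also avoid evaluating all coordinates, for signatures with other joint distributions and again without deletions. Our fallback values follow \cite{DKT17}. Splitting keys among many hash functions \cite{DR09}, truncated inclusion--exclusion for min-wise hashing \cite{Ind01,CHLW26}, and rebuilding in the background \cite{Ove83} are standard techniques.

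\section{The Filtered \texorpdfstring{$k$}{k}-MinHash}\label{sec:main}

\paragraph{Main Technical Ideas.}
In a set of size $n$, only hash values in roughly the lowest $(\log N)/n$ quantile are likely to become minima soon. We call this cutoff the \emph{horizon}. An element has about $(k\log N)/n$ values below it, and our hash functions list them without computing the others. This takes only $2k+1$ functions of logarithmic independence.

A high-probability bound needs more, because the stream may repeat the same updates many times, so that one unlucky event is paid for again and again. This can happen in two ways. First, an element with unusually many values below the horizon may be inserted and deleted repeatedly. We keep recently updated elements in a small \emph{cache}, which makes the cost a sum over distinct elements. Second, the same few elements may repeatedly fill and empty a short buffer. We enlarge any buffer that runs empty, and show that a few enlargements suffice for all coordinates together.

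The times at which buffers run empty depend on the hash functions. We therefore analyze fixed intervals of the stream, and compare the updated elements with those that the interval leaves untouched.

\subsection{The Hash Functions}\label{ssec:hash}

Let $M=N^{c+4}$ and $p=1/M$. Let $\Geom(p)$ be the distribution on the positive integers with $\Pr[\gamma>g]=(1-p)^g$.

\begin{lemma}\label{lem:sampler}
For every constant $a$ and either family of Theorem~\ref{thm:hash} with a large enough range, there is a map $\Gamma$ from that range to $[M^3]$ that sends a uniform value to within distance $N^{-a}$ of $\Geom(p)$. It can be evaluated within the time and space bounds of the family.
\end{lemma}

\begin{proof}
Values above $M^2$ have total probability at most $e^{-M}$ and may be ignored. In case (a), read the input as $u\in(0,1]$ and return one plus the largest $g<M^2$ with $(1-p)^g\ge u$. Binary search with the precomputed powers $(1-p)^{2^j}$ takes $O(\log N)$ fixed-point multiplications. Rounding matters only if $u$ is within the rounding error of one of $M^2$ breakpoints, so $O(\log N)$ bits of precision suffice.

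In case (b), note that $\Pr[\gamma-1=g]$ is proportional to $(1-p)^g$. Hence the digits of $\gamma-1$ in base $2^{\lfloor\varepsilon\log N\rfloor}$ are independent. Only $O(1)$ digits are needed to reach $M^2$. Sample each from its own block of input bits with an alias table \cite{Wal77}, which takes $O(1)$ time and $O(N^\varepsilon)$ words when probabilities are rounded to $O(\log N)$ bits.
\end{proof}

\begin{definition}[darts and hash values]\label{def:darts}
Draw $f_0,f_1,\dots,f_k,f'_1,\dots,f'_k$ independently from a family of Theorem~\ref{thm:hash}. For $x\in U$ and $j\in[kM+1]$, the key $(x,j)$ has \emph{bucket} $u=1+(f_0(x,j)\bmod k)$ and \emph{gap} $\gamma(x,j)=\Gamma(f_u(x,j))$.

The \emph{darts} of $x$ are the partial sums $\gamma(x,1)+\dots+\gamma(x,j)$ that are at most $kM$. A dart $(v-1)k+i$ with $i\in[k]$ has \emph{coordinate} $i$ and \emph{value} $v$. We let $h_i(x)$ be the least value of a dart of $x$ with coordinate $i$. If there is no such dart, $h_i(x)$ is the \emph{fallback value} $M+\Gamma(f'_i(x))$.
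\end{definition}

In the \emph{ideal model}, all gaps and all values $\Gamma(f'_i(x))$ are replaced by independent $\Geom(p)$ variables. Each position in $[kM]$ is then a dart of $x$ independently with probability $p$. By memorylessness, the $kN$ values $h_i(x)$ are independent $\Geom(p)$ variables.

The procedure $\lst(x,\theta)$ returns all $(i,h_i(x))$ with $h_i(x)\le\theta$. It generates the darts of value at most $\theta$ in increasing order and keeps the first of each coordinate. To do so it marks coordinates in a scratch array of length $k$, and it undoes the marks at the end. If $\theta>M$, it also computes the fallback values. It takes time $O(T_h\,\kappa(x,\theta))$, where
\[
\kappa(x,\theta)=1+\#\{\text{darts of $x$ of value at most }\theta\}+k\cdot\mathbf 1[\theta>M].
\]
For a set $X$ we write $\kappa(X,\theta)=\sum_{x\in X}\kappa(x,\theta)$.

The \emph{$\theta$-view} of a set $V$ lists, for each $x\in V$, its darts of value at most $\theta$. If $\theta>M$, it also lists the $k$ fallback values of $x$. The next lemma lets us work in the ideal model.

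\begin{lemma}\label{lem:view}
For all constants $a,C\ge1$, the independence $d=O(\log N)$ and the range in Definition~\ref{def:darts} can be chosen so that the following holds. For every $V\subseteq U$ and positive integer $\theta$ with $|V|\theta\le CM\log N$, the $\theta$-view of $V$ is within distance $N^{-a}$ of its distribution in the ideal model.
\end{lemma}

\begin{proof}
Condition on all $2k+1$ functions being $d$-wise independent. Then correct each output of $\Gamma$ to an exact $\Geom(p)$ variable by an optimal coupling, with fresh randomness for each key. This preserves $d$-wise independence. There are $O(NkM)$ keys, so with enough precision the two steps cost distance at most $N^{-a-1}$.

If $\theta>M$, then $|V|\le C\log N$. For $d\ge C\log N$, the fallback values on $V$ are then fully independent, and independent of the darts. It remains to treat the darts, so assume $\theta\le M$.

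Put $\lambda=k\theta p$ and $q=\lceil(a+2)\log N\rceil$. In the ideal model the number of darts in the view is binomial with mean $|V|\lambda\le Ck\log N$. By Lemma~\ref{lem:tail}, it is at most $2Ck\log N+q$ except with probability $N^{-a-2}$. Fix a possible view $\omega$ with at most that many darts.

The event that the view equals $\omega$ is an intersection of constraints on single gaps. If $x$ has $j$ darts in $\omega$, its first $j$ gaps are prescribed, and gap $j+1$ must carry the partial sum beyond $k\theta$. Call the key $(x,1)$ \emph{light} if $x$ has no dart in $\omega$ and $\lambda\le1$. Call all other constrained keys \emph{heavy}. The constraint on a light key is violated with probability at most $\lambda$.

Give weight $\lambda$ to light keys and weight $1$ to heavy keys. The light keys weigh at most $Ck\log N$ in total. The number of heavy keys is at most twice the number of darts, plus $|V|\le Ck\log N$ if $\lambda>1$. So the total weight is $O(k\log N)$. The weights depend only on $\omega$, and each key falls in a given bucket with probability at most $2/k$. By Lemma~\ref{lem:tail} and a union bound, with probability at least $1-N^{-a-1}$ over $f_0$, every bucket has weight at most $L$. Here $L=O(\log N)$ is an integer that we take to be at least $\max\{q,C\log N\}$. Set $d=9L$.

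Fix such an $f_0$ and one bucket. Let $H$ be the event that the constraints on its heavy keys hold. In the ideal model, all constraints of the bucket hold with probability at least $\Pr[H]e^{-2L}$, since $1-p\ge e^{-2p}$. Expand this probability by inclusion--exclusion over the violated light constraints. The terms of order at most $8L$ involve at most $9L$ keys, so they are the same in both models. By the Bonferroni inequalities, the probabilities in the two models both lie between the truncations at orders $8L-1$ and $8L$. These truncations differ by at most
\[
\Pr[H]\,\frac{L^{8L}}{(8L)!}\le\Pr[H]\,(e/8)^{8L}\le\Pr[H]\,e^{-8L}.
\]
The relative error for the bucket is thus at most $e^{-6L}\le N^{-a-2}$.

Given $f_0$, the $k\le N$ buckets are independent. Multiplying over them and averaging over $f_0$, we find that $\omega$ has at least $1-2N^{-a-1}$ times its ideal probability. Summing over $\omega$ bounds the total distance by $4N^{-a-1}\le N^{-a}$.
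\end{proof}

From now on, $a$ and $C$ are sufficiently large constants depending only on $c$.

\begin{corollary}\label{cor:quality}
The $k$ minimizers of any nonempty set are jointly within distance $N^{-c}$ of $k$ independent uniform elements of that set. Hence, for nonempty $A$ and $B$, the $k$ indicators of agreement between their signatures are within distance $N^{-c}$ of independent Bernoulli variables of mean $J(A,B)$.
\end{corollary}

\begin{proof}
For a set $V$, take $\theta=\lceil(c+2)M\log N/|V|\rceil$. In the ideal model, some minimum exceeds $\theta$ with probability at most $ke^{-p\theta|V|}\le N^{-c-1}$. Otherwise the $\theta$-view determines the minimizers. Some $h_i$ has a tie with probability at most $kN^2p\le N^{-c-1}$, and breaking ties at random would make the minimizers exactly independent and uniform. Lemma~\ref{lem:view} gives the first claim. For the second, take $V=A\cup B$.
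\end{proof}

\subsection{Definitions and Properties}\label{ssec:ds}

The data structure has two parameters: an integer $R\in[2,N]$, which controls the update time, and a failure probability $\delta\in[N^{-c},1/4]$. The basic setting is $R=2$ and $\delta=N^{-c}$. Put
\[
\Lambda=\log\frac k\delta,\qquad
\varphi(n)=1+k\min\Big\{1,\frac\Lambda n\Big\},\qquad
s=\lceil(2c+3)\log N\rceil,
\]
\[
r=\min\Big\{R,\Big\lceil\log\frac1\delta\Big\rceil\Big\},\qquad
\ell=8+\Big\lceil\frac{\log k+(2/r)\log(1/\delta)}{\log R}\Big\rceil .
\]
These choices give
\begin{equation}\label{eq:params}
kR^{1-\ell}\le\delta^{2/r}\le1,\qquad r+s=O(k),\qquad n\varphi(n)\ge k\quad\text{for all }n\ge1.
\end{equation}

\begin{definition}[filtered \kmh]
The sketch of a set $A$ consists of a \emph{horizon} $\theta$, a \emph{cache} $Q\subseteq U$ and, for each $i\in[k]$, a \emph{capacity} $\ell_i$, a \emph{threshold} $\tau_i\le(\theta,+\infty)$ and a \emph{buffer} $\buff_i$. Between operations it satisfies the following invariants:
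\begin{enumerate}[label=(\roman*)]
\item $\buff_i=\{(h_i(x),x)\le\tau_i : x\in A\setminus Q\}$ and $|\buff_i|\le\ell_i$;
\item if $A\ne\emptyset$, then no buffer is empty;
\item each $x\in Q$ is stored with $\lst(x,\theta)$ and a bit telling whether $x\in A$, and $\kappa(Q,\theta)\le2s$.
\end{enumerate}
\end{definition}

To \emph{add} an element $x$, we go through the entries $(i,v)$ of $\lst(x,\theta)$ and insert $(v,x)$ into $\buff_i$ whenever $(v,x)\le\tau_i$. If $\buff_i$ then has $\ell_i+1$ pairs, it \emph{overflows}: we discard its largest pair and set $\tau_i$ to the largest remaining one.

\paragraph{The \textsc{refresh} operation.}
Empty the cache and the buffers, and set every $\tau_i$ to $(\theta,+\infty)$. Issue a recovery query and add every element. If $A\ne\emptyset$ and some buffer is still empty, double $\theta$ and start again. The resulting state satisfies all three invariants and does not depend on the order of the recovery stream.

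\paragraph{Epochs.}
The updates to a set are divided into \emph{epochs}, each of which opens as soon as the previous one ends. To open an epoch, compute $n=\max\{1,|A|\}$ by a recovery query, set every $\ell_i=\ell$, set
\[
\theta=\theta_0:=\lceil4\Lambda M/n\rceil,
\]
and refresh. If $n<4R$, the epoch is \emph{short}. It ends with its first update, which needs no processing because the next epoch opens at once. Otherwise the epoch is \emph{long}. It consists of $R$ \emph{windows} of $w=\lfloor n/(4R)\rfloor$ updates, with a refresh between consecutive windows. A long epoch thus has between $n/8$ and $n/4$ updates. Epochs and windows depend only on the stream.

\paragraph{The \textsc{insert} and \textsc{delete} operations.}
In a long epoch, an update naming $x$ proceeds as follows.
\begin{enumerate}
\item If $x\notin Q$, compute $\lst(x,\theta)$, remove the pairs of $x$ from the buffers, and put $x$ in $Q$.
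\item Set the bit of $x$ according to the update.
\item If a buffer has become empty, a \emph{fault} occurs. Let $i$ be the least such coordinate. If $\tau_i=(\theta,+\infty)$, it is a \emph{horizon fault}, and we double $\theta$. Otherwise it is a \emph{capacity fault} at $i$; if it is among the first $r$ capacity faults of the epoch, we increase $\ell_i$ by $\ell$. After any fault we refresh.
\item If there was no fault and $\kappa(Q,\theta)>2s$, we \emph{flush}: add the cached elements that belong to $A$, and empty $Q$.
\end{enumerate}
Step 1 and a flush preserve (i), step 3 restores (ii), and steps 2--4 ensure (iii). No step depends on whether $x$ was in $A$ before, so non-legal updates are handled correctly.

\paragraph{The \textsc{get\_signature} operation.}
Take the minimum of each buffer. Then go through the stored lists of the cached elements of $A$, replacing an entry whenever a smaller pair is found.

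\subsection{Performance Analysis over Fully-Dynamic Data Streams}\label{ssec:analysis}

We store the cache and each buffer as in Theorem~\ref{thm:fusion}. This is possible because $|Q|\le2s+1$ and $\ell_i\le(r+1)\ell=O(\log^2N)$.

\begin{lemma}\label{lem:space}
The sketch always occupies $O(k\ell)$ words, and \textsc{get\_signature} returns the signature of a nonempty set in $O(k)$ time.
\end{lemma}

\begin{proof}
The capacities sum to at most $(k+r)\ell=O(k\ell)$. The cache and the list being processed take $O(s+k)=O(k)$ words. By (i) and (ii), $\buff_i$ contains the least pair of $A\setminus Q$, and the hash value of this pair is at most $\theta$. Any smaller pair of $A$ therefore appears in a cached list. These lists have total length at most $2s=O(k)$.
\end{proof}

We now fix one epoch, with initial set $A_0$, and write $\varphi=\varphi(n)$. An epoch with $A_0=\emptyset$ takes $O(k)$ time, so assume $|A_0|=n$. For a long epoch, let $V$ consist of $A_0$ and all elements named by its updates. Let the \emph{core} $K$ consist of the elements of $A_0$ that are not named. For a short epoch, let $V=K=A_0$. In both cases $|V|\le2n$ and $|K|\ge n/2$, and $K\subseteq A\setminus Q$ whenever the epoch accesses the buffers.

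Let $y_i=\min_{x\in K}h_i(x)$, and let $D\ge0$ be the least integer with $\max_iy_i\le2^D\theta_0$. The horizon is doubled only when some $y_i$ exceeds it. So there are at most $D$ doublings, and each call to $\lst$ on $x$ takes $O(T_h\kappa_x)$ time, where $\kappa_x=\kappa(x,2^D\theta_0)$.

\begin{lemma}\label{lem:horizon}
In the ideal model:
\begin{enumerate}[label=(\alph*)]
\item $\Pr[D\ge j]\le\delta^{2^j}$ for every $j\ge1$;
\item $\|\kappa_x\|_4=O(\varphi)$ for every $x$;
\item for every fixed set $X$, we have $\kappa(X,\theta_0)\le15|X|\varphi+s$ except with probability $2^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a union bound gives
\[
\Pr[D\ge j]\le k\exp(-p|K|2^{j-1}\theta_0)\le k\exp(-2^j\Lambda)\le\delta^{2^j}.
\]
The number of darts counted by $\kappa(x,\theta)$ is binomial with mean $k\min\{1,p\theta\}$, and the term $k\cdot\mathbf1[\theta>M]$ is at most this mean. Since $p\theta_0\le5\Lambda/n$, Lemma~\ref{lem:tail} gives (c), and also $\|\kappa(x,2^j\theta_0)\|_8=O(2^j\varphi)$. By H\"older's inequality and (a),
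\[
\|\kappa_x\|_4\le\sum_{j\ge0}\|\kappa(x,2^j\theta_0)\|_8\,\Pr[D=j]^{1/8}=O(\varphi).\qedhere
\]
\end{proof}

Next we bound the number $F$ of capacity faults in a long epoch.

\begin{lemma}\label{lem:faults}
In the ideal model, $\Pr[F\ge r]\le\delta^2$ and $\|F\|_4=O(R)$.
\end{lemma}

\begin{proof}
For an interval $I$ of updates in the epoch, let $d_i(I)$ count the distinct elements $x$ named in $I$ with $h_i(x)\le y_i$. The variable $y_i$ is geometric with parameter $\pi=1-(1-p)^{|K|}\ge pn/4$. Hence, for every integer $u\ge1$,
\[
\E y_i^u\le\E[y_i(y_i+1)\cdots(y_i+u-1)]=u!/\pi^u.
\]
Named elements lie outside $K$. So, given $y_i$, they are counted independently, each with probability at most $py_i$. For a fixed $I$ this yields
\begin{equation}\label{eq:depth}
\Pr[d_i(I)\ge u]\le\binom{|I|}{u}\frac{p^u\,u!}{\pi^u}\le\Big(\frac{4|I|}n\Big)^u\le\Big(\frac{|I|}{Rw}\Big)^u.
\end{equation}

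Consider a capacity fault at $i$. Its \emph{fault interval} $I$ consists of the updates since the latest refresh, including the current one. This interval lies in one window, and different faults have disjoint intervals. Since $\tau_i\ne(\theta,+\infty)$, the buffer overflowed during or after that refresh. Just after its last overflow it held $\ell_i$ pairs, all at most the current $\tau_i$. All of them have since been removed by updates in $I$. The buffer is now empty, so by (i) every pair of the core exceeds $\tau_i$. Therefore $d_i(I)\ge\ell_i$, where $\ell_i$ is the capacity before the fault.

Suppose that $F\ge r$, and that $r_i$ of the first $r$ capacity faults occur at $i$. If $r_i\ge1$, the last of them occurs with capacity $r_i\ell$, so some window $I$ has $d_i(I)\ge r_i\ell$. By \eqref{eq:depth}, such a window exists with probability at most $R\cdot R^{-r_i\ell}\le R^{r_i(1-\ell)}$. Its existence depends only on $h_i$, so these events are independent across coordinates. There are at most $k^r$ vectors $(r_1,\dots,r_k)$, and \eqref{eq:params} gives
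\[
\Pr[F\ge r]\le(kR^{1-\ell})^r\le\delta^2.
\]

For the moment bound, call $I$ \emph{deep} if $d_i(I)\ge\ell$ for some $i$. A fixed $I$ is deep with probability at most $(|I|/w)^8$. For $|I|\le w$ this follows from \eqref{eq:params}, \eqref{eq:depth} and $\ell\ge8$, and for $|I|>w$ it is trivial. For each power of two $g\le w$, cut the epoch into blocks of $g$ updates. At most one fault interval with length in $[g,2g)$ starts in each block. If one does, then that block and the next two, truncated at the end of the epoch, form a deep interval. By the triangle inequality,
\[
\|F\|_4\le\sum_g\Big\lceil\frac{Rw}g\Big\rceil\Big(\frac{3g}w\Big)^2\le36R.\qedhere
\]
\end{proof}

Let the \emph{budget} of the epoch be $\Phi=Rn\varphi$ if it is long, and $\Phi=n\varphi$ if it is short. We bound the expected excess over a multiple of the budget. This will avoid a union bound over the epochs.

\begin{lemma}\label{lem:epoch}
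With the hash functions of Definition~\ref{def:darts}, the epoch takes time $O(T_h(\Phi+Z))$, where $Z\ge0$ is a random variable with $\E Z=O(\delta\Phi)$.
\end{lemma}

\begin{proof}
Let $W$ be the work done in the epoch, where computing a gap or a fallback value counts as one step. Discarding a stored pair is charged to its insertion. We first treat a long epoch in the ideal model.

The epoch makes $P\le1+R+F+D$ recovery queries. If $x_t$ is the element named by update $t$, then
\[
W=O\Big(P\Big(k+\sum_{x\in V}\kappa_x\Big)+\sum_t\kappa_{x_t}\Big).
\]
Lemmas~\ref{lem:horizon} and~\ref{lem:faults} give $\|P\|_4=O(R)$ and $\|\kappa_x\|_4=O(\varphi)$. By H\"older's inequality and \eqref{eq:params}, $\|W\|_2=O(\Phi)$.

For an interval $I$ of the epoch, let $X_I$ be the set of elements that it names. Let $G$ be the event that $D=0$, that $F<r$, and that the inequality of Lemma~\ref{lem:horizon}(c) holds for $V$ and for every $X_I$. Then $\Pr[\overline G]\le2\delta^2+N^22^{-s}\le3\delta^2$.

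We claim that $W=O(\Phi)$ on $G$. There are at most $2R$ recovery queries, and each costs $O(k+n\varphi+s)=O(n\varphi)$. Cut the updates into intervals at the moments when the cache is emptied. Within such an interval $I$, each element is listed only once. So $I$ costs $O(|I|+\kappa(X_I,\theta_0))$, including a flush at its end. If $I$ does end with a flush, then
\[
2s<\kappa(X_I,\theta_0)\le15|I|\varphi+s,
\]
and hence $\kappa(X_I,\theta_0)\le30|I|\varphi$. At most $2R$ intervals end in another way, and each of them costs $O(|I|\varphi+s)$. The updates thus cost $O(n\varphi+Rs)=O(\Phi)$, which proves the claim.

Set $Z=W\cdot\mathbf1[\overline G]$. By the Cauchy--Schwarz inequality, $\E Z\le\sqrt3\,\delta\|W\|_2=O(\delta\Phi)$. A short epoch is handled in the same way, with $P\le2+D$, no faults and no update costs.

It remains to leave the ideal model. For all hash functions we have $\kappa(x,\theta)\le1+kM+k$ and $F\le n$. Also $D=O(\log N)$, because hash values are at most $2M^3$. So $W\le N^b$ always, for a constant $b$ depending only on $c$. Let $\theta^*$ be the least number of the form $2^j\theta_0$, with $j\ge0$, that is at least $2(b+c+1)M\log N/n$. Then $|V|\theta^*=O(M\log N)$. In the ideal model, $\max_iy_i\le\theta^*$ except with probability $N^{-b-c}$. The $\theta^*$-view of $V$ determines whether this inequality holds, and if it does, the view determines the course of the epoch. By Lemma~\ref{lem:view} with $a\ge b+c$, the real and ideal executions can be coupled to agree except with probability $2N^{-b-c}$. Adding $N^b$ to $Z$ when they disagree increases $\E Z$ by at most $2N^{-c}\le2\delta$.
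\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\log N\le k\le N$, let $R\in[2,N]$ be an integer, and let $N^{-c}\le\delta\le1/4$. The filtered \kmh\ maintains any collection of sets under any fixed stream of insertions and deletions, legal or not, with the following guarantees.
\begin{itemize}
\item Memory usage: each set always occupies
\[
O\Big(k+k\,\frac{\log k+R^{-1}\log(1/\delta)}{\log R}\Big)
\]
words. The shared hash functions take $O(kN^\varepsilon)$ words with $T_h=O(1)$, or $O(k\log N)$ words with $T_h=O(\log N)$.
\item Time: an update to a set $A$, with $n=\max\{1,|A|\}$, takes amortized time
\[
O\Big(T_h\cdot\min\{R,n\}\cdot\Big(1+\min\Big\{k,\frac{k\log(k/\delta)}n\Big\}\Big)\Big).
\]
That is, the total update time, including recovery queries, is at most the sum of these bounds, both in expectation and with probability at least $1-\delta$.
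\item Response quality: a query takes $O(k)$ worst-case time and returns the exact signature under $h_1,\dots,h_k$. These functions satisfy Corollary~\ref{cor:quality}.
\end{itemize}
\end{theorem}

\begin{proof}
The memory and query bounds follow from Lemma~\ref{lem:space}, because $r^{-1}\log(1/\delta)\le1+R^{-1}\log(1/\delta)$. The shared memory holds $2k+1$ hash functions and $\Gamma$.

Sum Lemma~\ref{lem:epoch} over all epochs of all sets. By linearity and Markov's inequality, $\sum Z=O(\sum\Phi)$ in expectation and with probability at least $1-\delta$. Now charge $\min\{R,n\}\varphi(n)$ to an update made at size $n$. We show that $\sum\Phi$ is at most a constant times the total charge.

A completed short epoch has $n<4R$, so its update pays for its budget. A completed long epoch has at least $n/8$ updates, all at sizes between $3n/4$ and $5n/4$, and each is charged $\Omega(R\varphi(n))$. Finally, each updated set has one unfinished epoch, to which Lemma~\ref{lem:epoch} applies after extending the stream arbitrarily. Its budget is at most $n\min\{R,n\}\varphi(n)$. The set started empty, so it has received an update at each size from $\lfloor n/2\rfloor$ to $n-1$. Charging these updates a second time pays for that epoch.
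\end{proof}

The rows of Table~\ref{tab:comparison} follow by taking $(R,\delta)$ equal to $(2,N^{-c})$, $(2,1/k)$ and $(\lceil k^\varepsilon+\log N\rceil,N^{-c})$. We always have $\min\{R,n\}\varphi(n)\le R+k\Lambda$. So with tabulation, none of these settings exceeds $O(k\log N)$ amortized time at any set size.

If $k<\log N$, one can maintain $\lceil\log N\rceil$ coordinates and report the first $k$. With $R=\lceil\log N\rceil$ and tabulation, this gives $O(\log N)$ words, $O(\log N)$ query time, and $O(\log N)$ amortized update time w.h.p.\ on sets of size at least $\log^2N$.

\section{Worst-Case Update Time}\label{sec:worst}

If a recovery stream must be consumed at once, the operation that requests it takes $\Omega(|A|)$ time. In this section we assume \emph{gradual recovery}: the stream lists the set as it was at the time of the request, and it may be read while later updates arrive. We keep $O(1)$ such streams open per set. We use tabulation, and here we write $\varphi(n)=1+k\min\{1,(\log N)/n\}$. Creating the sketch of an empty set takes $O(k)$ time.

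\begin{theorem}\label{thm:worst}
With gradual recovery, the signatures under $h_1,\dots,h_k$ can be maintained in $O(k\log N)$ words per set so that every update to a set $A$ takes $O(\varphi(\max\{1,|A|\}))$ time in the worst case. Queries are always answered correctly, and each takes $O(k)$ time w.h.p.
\end{theorem}

\begin{proof}
\emph{Phases.} Divide the updates to $A$ into phases. Phase $j$ has $\lfloor\nu_j/16\rfloor$ updates, where $\nu_1=16$ and $\nu_{j+1}$ is the value of $\max\{16,|A|\}$ at the start of phase $j$. We have $\nu_2=\nu_1$, and $|\nu_{j+1}-\nu_j|\le\nu_{j-1}/16$ for $j\ge2$. Induction gives $|\nu_{j+1}-\nu_j|\le\nu_j/8$. So $\nu_{j+1}$ can be computed during phase $j$, by counting $O(1)$ elements of a recovery stream per update. The phases depend only on the stream.

Fix $j$, and put $\nu=\nu_j$ and $\varphi=\varphi(\nu)$. Phases $j$ and $j+1$ together have fewer than $\nu/7$ updates, so $\max\{16,|A|\}\in[\nu/2,2\nu]$ throughout them. Define $V$ and the core $K$ for these two phases as for a long epoch. Then $|V|\le2\nu$, and $|K|\ge\nu/2$ if $\nu\ge32$. Let $\theta=\lceil(2c+4)M\log N/\nu\rceil$, and replace it by $+\infty$ if it exceeds $M$. If $\theta$ is finite, then $\nu\ge32$. If it is infinite, then $|V|=O(\log N)$.

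\emph{Copies.} Copy $j$ of the sketch is built during phase $j$, and it answers the queries from the end of phase $j$ to the end of phase $j+1$. It has one table for each coordinate $i$, with room for $O(\log N)$ pairs $(h_i(x),x)$ with $h_i(x)\le\theta$. Each pair is marked \emph{live} or \emph{dead}, and the two kinds are stored separately using Theorem~\ref{thm:fusion}. Two background jobs write to the tables, each with its own scratch array.

The first job reads a recovery stream opened at the start of phase $j$. It enters each pair from $\lst(x,\theta)$ as live, unless that pair is already in its table. The job runs for $O(\varphi)$ steps per update and must finish within phase $j$.

The second job handles the updates of both phases, in blocks of $\beta=\lceil(\log N)/\varphi\rceil$. While a block arrives, we record the last operation on each distinct element, again using Theorem~\ref{thm:fusion}. During the next block the job applies these operations, in $O(\varphi)$ steps per update. It writes the pairs from $\lst(x,\theta)$ as live for an insertion and as dead for a deletion, overwriting earlier marks.

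However the two jobs interleave, the mark of a pair is set by the last applied update to its element, if there is one, and otherwise by the recovery stream. To answer a query, we finish the previous block, apply the current partial block, and return the least live pair of each table. At that point the live pairs are exactly the pairs of $A$ with hash value at most $\theta$. Applying the partial block again later is harmless.

We abandon a copy if a table runs out of room, a job misses its deadline, or a query finds a table without a live pair while $\theta$ is finite. Its queries are then answered from scratch by a recovery query, using $O(k)$ words. So all answers are correct. Each update advances two copies, and a third memory area is reset in the background in $O(k)=O(\nu\varphi)$ steps per phase. The memory and update bounds therefore hold for every choice of the hash functions.

\emph{Query time.} Consider the following properties.
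\begin{enumerate}
\item For each $i$, at most $O(\log N)$ elements $x\in V$ have $h_i(x)\le\theta$.
\item $\kappa(X,\theta)=O(|X|\varphi+\log N)$ for $X=V$ and for the set $X$ of elements named in each block.
\item If $\theta$ is finite, then for each $i$ some $x\in K$ has $h_i(x)\le\theta$.
\end{enumerate}
In the ideal model, the first two hold except with probability $N^{-c-1}$, by Lemma~\ref{lem:tail} and a union bound over $O(N)$ events. The third fails with probability at most $ke^{-p\theta\nu/2}\le N^{-c-1}$. All three are determined by the $\min\{\theta,M+1\}$-view of $V$. By Lemma~\ref{lem:view}, they hold w.h.p.\ for the real hash functions.

When they hold, the first job needs $O(\nu\varphi)$ steps and each block needs $O(\beta\varphi)$ steps. With suitable constants, the copy is then never abandoned. A query takes time $O(k+\beta\varphi)=O(k+\varphi+\log N)=O(k)$.
\end{proof}

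\begin{corollary}\label{cor:all}
With gradual recovery and $O(k\log N)$ words per set, every update can be performed in $O(1)$ worst-case time, whatever the size of the set. Queries are always correct. W.h.p.\ a query takes $O(k)$ time if $|A|\ge2k\log N$, and $O(k\log N)$ time otherwise.
\end{corollary}

\begin{proof}
Build only the copies with $\nu_j\ge k\log N$, for which $\varphi\le2$. If $|A|\ge2k\log N$, the copy in charge of the query is one of these. If the copy in charge was not built, count $A$ by a recovery query. For nonempty $A$, read it again and take the minima over $\lst(x,\theta)$, with $\theta=\lceil(c+2)M\log N/|A|\rceil$. As in Corollary~\ref{cor:quality}, and by Lemmas~\ref{lem:tail} and~\ref{lem:view}, w.h.p.\ this fills all coordinates in time $O(|A|+k\log N)$. If a coordinate remains empty, repeat with $\theta=+\infty$.
\end{proof}

\section{Future Work}\label{sec:future}

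For sets much smaller than $k\log N$, we obtain either constant update time or $O(k)$ query time. The best combination of the two in this range remains to be determined. It would also be useful to reach constant time with only $O(k\log N)$ words of shared randomness. Finally, our results are analytical and we have not optimized the constants. An experimental comparison with the implementation of \cite{CGPS25} would show from which values of $k$ and $|A|$ the filtering pays off.

\end{document}
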